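# A computational threshold for removing the linearity condition in sparse sliced inverse regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for sparse sliced inverse regression rest on the linearity condition. Tan et al. (2018) asked for a high-dimensional semiparametric method that dispenses with it. We determine how far this is possible in polynomial time for a single direction. Suppose that linearity fails by an amount $\delta$ in a Hölder seminorm of order $\eta$, the link function is Hölder of order $\alpha$, and the signal strength is $\lambda$. If $\alpha+\eta>1$, a paired-difference algorithm attains the same optimal rate as under exact linearity, as long as $\delta$ is slightly below $\lambda^{1/2}$. If $\alpha+\eta<1$, its error has an additional term $(\delta/\lambda^{1/2})^{1/(1-\alpha-\eta)}$, up to logarithms. Assuming that continuous learning with errors is hard, we prove that no polynomial-time estimator improves either this term or the limit on $\delta$ by a power of the sample size. The lower bound holds for a binary response and covariates whose density is uniformly close to normal, a setting in which exhaustive search has no such term.

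## 1. Introduction

Let a scalar response $y$ depend on covariates $x\in\mathbb R^d$ through one linear combination,
$$y\perp\!\!\!\perp x\mid \beta^Tx, \tag{1}$$
where $\beta$ has at most $s$ non-zero entries. We wish to estimate the span of $\beta$ from $n$ independent observations. The loss is $D(\hat\beta,\beta)=\|P_{\hat\beta}-P_\beta\|_F$, where $P_b$ is the orthogonal projection onto the span of $b$.

Tan et al. (2018) gave a convex program for sliced inverse regression (Li, 1991) with error of order $s(\log d/n)^{1/2}/\lambda$, where $\lambda$ is the relevant generalized eigenvalue. The optimal rate is now known to be $\{s\log(d/s)/(n\lambda)\}^{1/2}$, and tractable methods essentially attain it (Lin et al., 2019, 2021; Tan et al., 2020). Huang et al. (2023) treated a growing number of directions. This theory uses the linearity condition or a normal model. In fixed dimension, Ma & Zhu (2012) removed the condition by a doubly robust estimating equation. Tan et al. (2018, §7) raised the problem of doing so in high dimensions.

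Existing answers are partial. The estimators of Alquier & Biau (2013) and Radchenko (2015) allow general covariates but have no polynomial-time guarantee. Tractable methods are available for a monotone link (Kalai & Sastry, 2009), a known covariate density (Yang et al., 2017), or a known smooth link with nearly normal covariates (Bruna et al., 2023). Goldstein & Wei (2019) obtained bounds with an additive term proportional to a measure of non-normality.

The closest lower bounds are those of Song et al. (2021) and Damian et al. (2024). They concern normal covariates and links for which inverse regression has no usable signal. They therefore do not say whether linearity is needed when the signal is strong.

In this paper we give the answer in terms of two smoothness exponents: $\alpha$ for the link, and $\eta$ for the non-linear part of $E(x\mid b^Tx)$. For illustration, fix the signal strength and a small violation $\delta>0$, and let $s$ grow as a power of $n$.

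- If $\alpha+\eta>1$, the rate $(s\log d/n)^{1/2}$ is attainable in polynomial time.
- If $\alpha+\eta<1$, then under a standard lattice assumption no polynomial-time estimator attains the rate $n^{-a}$ for any $a>0$.

When $\delta$ and $\lambda$ also vary as powers of $n$, we find the optimal exponent of convergence. The hard distributions satisfy every hypothesis of Theorem 1 of Tan et al. (2018) except exact linearity.

## 2. A review of two assumptions

### 2.1. The linearity condition

Let $x$ have mean zero and covariance $\Sigma$. We write $\|\cdot\|$ for the Euclidean norm, $\|b\|_\Sigma=(b^T\Sigma b)^{1/2}$, and $\|Z\|_k=(E|Z|^k)^{1/k}$ for a random variable $Z$. The $N(0,I_d)$ density is $\phi$, and $e_1$ is the first coordinate vector. For $\|b\|_\Sigma=1$, define $r_b:\mathbb R\to\mathbb R^d$ by
$$E(x\mid b^Tx=u)=\Sigma b\,u+r_b(u).$$
The linearity condition is $r_\beta=0$. As $\beta$ is unknown, it is usually justified by taking $r_b=0$ for all $b$, which amounts to elliptical symmetry (Eaton, 1986).

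Normalize $\|\beta\|_\Sigma=1$, and put $z=\beta^Tx$, $g(z)=E(y\mid z)$ and $\mu=E(yz)$. Then
$$E(yx)=\mu\Sigma\beta+E\{g(z)r_\beta(z)\}. \tag{2}$$
For binary $y$, sliced inverse regression estimates the span of $\Sigma^{-1}E(yx)$, so the last term in (2) is a bias.

Smoothness does not remove this bias. Take the density $\phi(x)\{1+\delta\sin x_2(\cos x_1-e^{-1/2})\}$ with small $\delta$, and take $\beta=e_1$ and $g(z)=2\lambda^{1/2}\sin z+(\cos z)/2$. Then $\Sigma=I_d$, $E(yx_1)\asymp\lambda^{1/2}$ and $E(yx_2)\asymp\delta$. The population error is thus of order $\min(1,\delta/\lambda^{1/2})$.

### 2.2. Continuous learning with errors

In this testing problem one observes independent pairs $(\xi,\zeta)$ with $\xi\sim N(0,I_m)$. Under the null hypothesis, $\zeta$ is uniform on $[0,2\pi)$ and independent of $\xi$. Under the alternative,
$$\zeta=\Gamma_m h_0^T\xi+Z \pmod{2\pi}.$$
Here $Z\sim N(0,1)$ is independent noise, and $h_0$ is a uniformly random unit vector common to all pairs.

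**Conjecture 1.** *For some efficiently computable sequence with $m^{1/2}\le\Gamma_m\le m^{O(1)}$, no randomized polynomial-time test has power exceeding its size by $1/10$ for all large $m$.*

Bruna et al. (2021) proved that such a test for $\Gamma_m=(8\pi m)^{1/2}$ would give a polynomial-time quantum algorithm approximating the shortest vector length of every lattice within a polynomial factor. Gupte et al. (2022) gave a classical reduction from ordinary learning with errors. We count real arithmetic, elementary functions and normal sampling as unit-cost operations.

## 3. Sparse inverse regression under approximate linearity

### 3.1. Problem formulation

Fix $\alpha,\eta\in(0,1]$ and $L\ge4$, and let
$$\kappa=\alpha+\eta .$$
Constants $c,C>0$ depend only on $L,\alpha,\eta$ unless stated otherwise, and may change between occurrences. Throughout, $0<\delta\le1/2$ and $0<\lambda\le1/100$.

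**Assumption 1.** The vector $x$ has mean zero, the eigenvalues of $\Sigma$ lie in $[1/L,L]$, and $\|v^Tx\|_k\le Lk^{1/2}\|v\|$ for all $v$ and $k\ge1$. For every $\Sigma$-orthonormal pair $b,b'$, the vector $(b^Tx,b'^Tx)$ has a density $p$ with
$$\|p^{1/2}(\cdot+\tau)-p^{1/2}\|_{L^2}\le L\|\tau\|^\eta\qquad(\tau\in\mathbb R^2).$$

**Assumption 2.** Model (1) holds with $|y|\le1$ and $\mu\ge\lambda^{1/2}$. The link $g:\mathbb R\to[-1,1]$ satisfies $|g(z)-g(z')|\le L|z-z'|^\alpha$.

**Assumption 3.** Whenever $\|b\|_\Sigma=1$ and $|u-u'|\le1$,
$$\|r_b(u)-r_b(u')\|\le\delta|u-u'|^\eta .$$

Let $\mathcal P$ be the class of distributions satisfying Assumptions 1–3. Let $\mathcal P_0\subset\mathcal P$ consist of those with $y\in\{-1,1\}$ and covariate density between $(1-\delta)\phi$ and $(1+\delta)\phi$.

The leading generalized eigenvalue of sliced inverse regression is at least $\mathrm{var}\{E(z\mid y)\}\ge\mu^2\ge\lambda$. An unbounded response may be replaced by a bounded function of it, such as a contrast between two slices. Since $Er_b(b^Tx)=0$, Assumption 3 implies, for all $u$ and $u'$,
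$$\|r_b(u)-r_b(u')\|\le\delta(|u-u'|^\eta+|u-u'|),\qquad \|r_b(u)\|\le\delta(2+|u|). \tag{3}$$

### 3.2. A paired-difference algorithm

For $\|b\|_\Sigma=1$, we correct (2) by using
$$M(b)=E[y\{x-r_b(b^Tx)\}]=E\{\mathrm{cov}(x,y\mid b^Tx)\}+\Sigma b\,E(y\,b^Tx).$$
Then $M(\beta)=\mu\Sigma\beta$. The conditional covariance term is an estimating function of Ma & Zhu (2012). We estimate it by differences of neighbours, as Hsing & Carroll (1992) and Tan et al. (2018) did for $E\{\mathrm{cov}(x\mid y)\}$; see also Yatchew (1997). Here the sorting variable is the current index.

Given an even number $N$ of observations, put $u_i=b^Tx_i$, and let $(y_{(i)},x_{(i)})$ be the observation with the $i$th smallest value of $u$. Define
$$\hat M(b)=\frac1N\sum_{i=1}^{N/2}\{y_{(2i)}-y_{(2i-1)}\}\{x_{(2i)}-x_{(2i-1)}\}+\frac{\sum_i y_iu_i}{\sum_i u_i^2}\,\frac1N\sum_i x_iu_i .$$
This is unchanged by rescaling $b$, and we set $\hat M(0)=0$. We combine it with iterative hard thresholding at an enlarged sparsity level (Jain et al., 2014).

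**Algorithm 1.**

1. Set $s'=s+\lceil4L^4s\rceil$, $R_0=\lceil2L^2\log(4L)\rceil$, $R=R_0+\lceil4L^2\log n\rceil$ and $b^{(0)}=0$.
2. Form disjoint batches of sizes $N_t=2\lfloor n/(4R)+n/\{8(R+1-t)^2\}\rfloor$ for $t=1,\ldots,R$.
3. For $t=1,\ldots,R$, using batch $t$ only:

   (a) compute $\hat\Sigma_t=N_t^{-1}\sum_i x_ix_i^T$;

   (b) put $\hat M_t=N_t^{-1}\sum_i y_ix_i$ if $t\le R_0$, and $\hat M_t=\hat M(b^{(t-1)})$ otherwise;

   (c) obtain $b^{(t)}$ from $b^{(t-1)}+L^{-1}(\hat M_t-\hat\Sigma_tb^{(t-1)})$ by keeping its $s'$ largest entries in absolute value.
4. Return $\hat\beta=b^{(R)}$.

The algorithm needs no bandwidth and no knowledge of $\alpha,\eta,\delta,\lambda$ or $\Sigma$.

## 4. Theoretical results

Our main result is a lower bound over the smaller class $\mathcal P_0$.

**Theorem 1.** *Assume Conjecture 1 and fix $\epsilon\in(0,1)$. Let $d,s,\lambda,\delta,\sigma$ be efficiently computable functions of $n$. Suppose that, for large $n$, we have $n^\epsilon\le s\le d\le n^{1/\epsilon}$, $\lambda\ge n^{-1/\epsilon}$, $n^{-1/\epsilon}\le\sigma\le1/2$ and*
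$$n^\epsilon\lambda^{1/2}\sigma^{1-\kappa}\le\delta. \tag{4}$$
*Then no randomized polynomial-time estimator satisfies*
$$\inf_{\mathcal P_0}\mathrm{pr}\{D(\hat\beta,\beta)\le\sigma/2\}\ge2/3$$
*for all large $n$.*

For $\kappa<1$, condition (4) permits $\sigma$ within an arbitrarily small power of $n$ of $\min\{1,(\delta/\lambda^{1/2})^{1/(1-\kappa)}\}$. For every $\kappa$, it permits $\sigma=1/2$ once $\delta\ge2n^\epsilon\lambda^{1/2}$. The sample size may be any fixed power of $s$, so the obstruction persists when $n\gg s^2\log d/\lambda^2$.

To state the matching upper bound, let
$$\bar\delta=\frac{\delta\log(1/\delta)}{\lambda^{1/2}},\qquad \Delta=\begin{cases}\bar\delta^{1/(1-\kappa)},&\kappa<1,\\0,&\kappa>1.\end{cases}$$
The key fact is that the correction $M(b)$ contracts towards the truth until the error reaches $\Delta$.

**Lemma 1.** *Let $\kappa\ne1$ and $\epsilon_0\in(0,1)$. There are constants $c,C$, depending also on $\epsilon_0$, with the following property. Under Assumptions 1–3, if $\bar\delta\le c$, $\|b\|_\Sigma=1$ and $\theta=\|b-\beta\|_\Sigma\le1$, then*
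$$\|M(b)-\mu\Sigma\beta\|\le\mu(\epsilon_0\theta+C\Delta).$$

**Theorem 2.** *Let $\kappa\neq1$, $d\ge n\ge2$, $\bar\delta\le c$ and $n\ge Cs\log d\log n/\lambda$. For every distribution in $\mathcal P$, with probability at least $1-1/n$, Algorithm 1 satisfies*
$$D(\hat\beta,\beta)\le C\Big(\frac{s\log d}{n\lambda}\Big)^{1/2}+C\Delta .$$

The next proposition uses standard arguments. It shows that the first term is needed by any estimator, and that the obstruction in Theorem 1 is computational.

**Proposition 1.** *Let $d\ge n$ and $2\le s\le d/8$.*

*(i) No estimator has $D(\hat\beta,\beta)\le c\min[1,\{s\log(d/s)/(n\lambda)\}^{1/2}]$ with probability at least $2/3$ throughout $\mathcal P_0$.*

*(ii) An exhaustive search estimator satisfies, throughout $\mathcal P_0$ and with probability at least $1-1/n$,*
$$D(\hat\beta,\beta)\le C\lambda^{-1/2}\{(s\log d/n)^{1/2}+(\log n/n)^{\alpha/(2\alpha+1)}\}.$$

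Thus exhaustive search attains the rate in (i), up to the form of the logarithm, for every $\kappa$ and $\delta$ when $s\ge n^{1/(2\alpha+1)}$. For polynomial-time estimators we obtain the following.

**Corollary 1.** *Assume Conjecture 1. Let $d=n$, $s=\lceil n^{a_1}\rceil$, $\lambda=n^{-a_2}/100$ and $\delta=\lambda^{1/2}n^{-a_3}$, with rational $a_1>0$, $a_2\ge0$ and $a_3\ge-a_2/2$. Suppose that $a_0=(1-a_1-a_2)/2>0$. Let $a^*$ be the supremum of those $a$ for which some polynomial-time estimator has error $O(n^{-a})$ with probability at least $2/3$, uniformly over $\mathcal P$. Then*
$$a^*=\begin{cases}a_0,&a_3>0,\ \alpha+\eta\ge1,\\[2pt] \min\Big(a_0,\dfrac{a_3}{1-\alpha-\eta}\Big),&a_3>0,\ \alpha+\eta<1,\\[6pt] 0,&a_3<0.\end{cases}$$

**Remark 1.** For an expected conditional covariance given an observed scalar, the statistical threshold for root-$n$ estimation is $\alpha+\eta=1/2$ (Robins et al., 2009). The threshold here has a different origin. An algorithm with current error $\theta$ cannot resolve oscillations in $z$ of wavelength much below $\theta$. Such oscillations contribute up to $\delta\theta^{\alpha+\eta}$ to the estimating equation, while the signal is $\lambda^{1/2}\theta$.

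## 5. A least favourable example

We now describe the distributions behind Theorem 1. Let $h$ be a unit vector orthogonal to $e_1$, and put $\bar\sigma=(1-\sigma^2)^{1/2}$ and $\omega=10\lambda^{1/2}\le1$. Define
$$\beta=\bar\sigma e_1+\sigma h,\qquad t=h^Tx,\qquad z=\bar\sigma x_1+\sigma t,\qquad w=\sigma x_1-\bar\sigma t,$$
so that $x_1=\bar\sigma z+\sigma w$. Let $E_0$ denote expectation under the reference law in which $x\sim\phi$ and $y$ is an independent uniform sign. Writing $[w]_T$ for $w$ clipped to $[-T,T]$, set
$$f=\tfrac14\sin(\omega\bar\sigma z+\omega\sigma[w]_T),\qquad g_0(z)=E_0(f\mid z)=\tfrac{\chi}{4}\sin(\omega\bar\sigma z),\qquad \psi=f-g_0,$$
where $\chi=E_0\cos(\omega\sigma[w]_T)\in[7/8,1]$.

For a small amplitude $a$ and a large frequency $\gamma$, let
$$g(z)=g_0(z)+a\sin\gamma z,\qquad q(x)=1+2a^{-1}\psi\sin\gamma z. \tag{5}$$
Under the law $\mathbb P_h$, the covariates have density $q\phi$, and $y\in\{-1,1\}$ has conditional mean $g(z)$. The density of $\mathbb P_h$ with respect to the reference law is
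$$Q=q(1+yg)=1+yf+\{ya+2a^{-1}\psi(1+yg_0)\}\sin\gamma z-y\psi\cos2\gamma z. \tag{6}$$

On $|w|\le T$ we have $f=\sin(\omega x_1)/4$. Apart from terms that oscillate along $h$, the data therefore follow a model with normal covariates and the wrong direction $e_1$. Hiding those terms requires $\gamma$ somewhat larger than $1/\sigma$. The smoothness constraints are roughly $a\le\gamma^{-\alpha}$ and $\omega\sigma/a\le\delta\gamma^{-\eta}$, which leads to (4).

Perturbing two nuisance functions in phase is an idea of Robins et al. (2009). Rejection sampling on the phase $\zeta$ is due to Bruna et al. (2021). The new difficulty is that the amplitudes in (6) depend on $t$ itself, whereas $\zeta$ reveals $t$ only modulo a short period. We resolve it by writing each amplitude as a superposition of nearby pure frequencies. Each frequency can then be reached by mixing a little independent noise into $\xi$.

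## 6. Discussion

The linearity condition in Tan et al. (2018) can be relaxed, at no cost in rate, to a violation almost as large as $\lambda^{1/2}$, provided that $\alpha+\eta>1$. Under Conjecture 1, a polynomially larger violation rules out consistency in polynomial time. Less smoothness leaves the error term identified in Theorems 1 and 2.

Theorem 1 is conditional and loses a factor $n^\epsilon$. For fixed $\delta$ and $\lambda$, it excludes every polynomial rate when $\alpha+\eta<1$, but it does not exclude slower convergence. The boundary $\alpha+\eta=1$ also remains open in that setting. Our upper bound concerns one direction, and the sharp result for several directions is not addressed here.

## Appendix A. Proof of Theorem 1

### A.1. Choice of parameters

Suppose that an estimator with the stated property exists. Given the dimension $m$ in §2.2, put $\Gamma_0=2^{1/2}\Gamma_m$ and $n=m^B$. The integer $B$ is fixed and so large that $\Gamma_0^7\le n^\epsilon$. All inequalities below are for large $m$. In particular, $m+2\le\Gamma_0^2\le s$. Set
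$$T=\log n,\quad J=\lceil T^2\rceil,\quad W=\Gamma_0^{-2},\quad \Gamma=\Gamma_0-JW,\quad \gamma=\Gamma/\sigma,\quad a=\gamma^{-\alpha}/\Gamma_0,\quad A=\omega\sigma/a .$$
Every fixed power of $T$ is $o(\Gamma_0)$, and $1/a$ is polynomially bounded in $n$. By (4) and $\kappa\le2$,
$$\omega\sigma\le A\le A\gamma^\eta=\omega\sigma^{1-\kappa}\Gamma^\kappa\Gamma_0\le10\,\delta\,\Gamma_0^{-4}. \tag{7}$$

### A.2. Membership of the class

**Lemma 2.** *If $h$ has at most $s-1$ non-zero entries, then $\mathbb P_h\in\mathcal P_0$.*

*Proof.* The function $\psi(z,w)$ is the average of $f(z,w)-f(z,w')$ over a standard normal $w'$. Hence $|\psi|\le\omega\sigma T/2$, and $\psi$ has Lipschitz constant at most $\omega\sigma T$. It follows that $|q-1|\le AT$ and that $q$ has Lipschitz constant at most $3AT\gamma$. With $\delta'=3AT\gamma^\eta$, which is $o(\delta)$ by (7), we get
$$|q-1|\le\delta',\qquad |q(x)-q(x')|\le\delta'\|x-x'\|^\eta. \tag{8}$$
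Since $E_0(q\mid z)=1$, the function $q\phi$ is a density under which $z\sim N(0,1)$. In particular $\|\beta\|_\Sigma=1$.

*Assumption 1.* The function $q$ is even, so $Ex=0$. By (8), the moment bounds hold and the spectral norm of $\Sigma-I_d$ is at most $\delta'$. Since $\|\phi^{1/2}(\cdot+\tau)-\phi^{1/2}\|_{L^2}\le\|\tau\|/2$, we have for $\tau\in\mathbb R^d$
$$\|(q\phi)^{1/2}(\cdot+\tau)-(q\phi)^{1/2}\|_{L^2}\le\min(2^{1/2},\ \delta'\|\tau\|^\eta+\|\tau\|)\le2\|\tau\|^\eta .$$
Translating $x$ by $\Sigma(\tau_1b+\tau_2b')$ translates $(b^Tx,b'^Tx)$ by $(\tau_1,\tau_2)$. The first translation is at most twice as long as the second. Hellinger distance does not increase under projection, so the density condition holds with constant 4.

*Assumption 2.* We have $|g|\le1/2$ and $|g(z)-g(z')|\le(1/2+2a\gamma^\alpha)|z-z'|^\alpha\le|z-z'|^\alpha$. Also
$$\mu=\tfrac{\chi}{4}\omega\bar\sigma e^{-\omega^2\bar\sigma^2/2}+a\gamma e^{-\gamma^2/2}\ge\omega/10=\lambda^{1/2}.$$

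*Assumption 3.* Let $\|b\|_\Sigma=1$, $\tilde b=b/\|b\|^2$ and $X\sim N(0,I_d-P_b)$. Then
$$r_b(u)=(\tilde b-\Sigma b)u+\frac{E[X\{q(u\tilde b+X)-1\}]}{E\,q(u\tilde b+X)}.$$
Here $\|\tilde b-\Sigma b\|\le C\delta'$, and the denominator is at least $1/2$. For every bounded function $F$ we have $\|E\{XF(X)\}\|\le\sup|F|$. By (8), the fraction is therefore Hölder of order $\eta$ with constant $C\delta'$. Since $\delta'=o(\delta)$, Assumption 3 follows. ∎

### A.3. Expansion in nearby frequencies

**Lemma 3.** *There are efficiently computable complex coefficients $c_{jk}(x_1,y)$, not depending on $h$, such that $|c_{jk}|\le2/\Gamma_0$ and*
$$\tilde Q=1+\frac y4\sin\omega x_1+\mathrm{Re}\sum_{j=1}^2\sum_{k=-J}^Jc_{jk}(x_1,y)\,e^{\mathrm i(j\Gamma+kW)t}$$
*satisfies $E_0|Q-\tilde Q|=o(1/n)$.*

*Proof.* Put $c_{jk}=0$ when $|x_1|>T/2$. Now fix $y$ and $|x_1|\le T/2$. Regard $g_0=g_0(\bar\sigma x_1+\sigma t)$ and $\psi_0=\sin(\omega x_1)/4-g_0$ as functions of $t$, and define
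$$F_1(t)=-\mathrm i e^{\mathrm i\gamma\bar\sigma x_1}\{ya+2a^{-1}\psi_0(1+yg_0)\},\qquad F_2(t)=-ye^{2\mathrm i\gamma\bar\sigma x_1}\psi_0 .$$
If $|t|\le T/2$, then $|w|\le T$ and $\psi_0=\psi$. In that case (6) reads
$$Q=1+\frac y4\sin\omega x_1+\mathrm{Re}\sum_{j=1}^2F_j(t)e^{\mathrm ij\Gamma t}.$$
With $\nu=\omega\bar\sigma\sigma$, we can write
$$F_j(t)=\sum_{l=-2}^2F_{jl}e^{\mathrm il\nu t},\qquad |F_{jl}|\le C/a .$$
The bound on $\psi$ gives $|F_j(0)|\le a+2AT$. By (7), $2\nu/W\le1/2$.

Let $\ell_{-J},\ldots,\ell_J$ be the Lagrange polynomials for the nodes $-J,\ldots,J$. For $|v|\le1/2$ and $k\ne0$,
$$|\ell_k(v)|=\frac{|v|\prod_{i=1}^J(i^2-v^2)}{|v-k|\,(J+k)!\,(J-k)!}\le2|v| .$$
These polynomials sum to one, so $|\ell_0(v)-1|\le4J|v|$. Apply the interpolation remainder formula to the real and imaginary parts of $v\mapsto e^{\mathrm ivWt}$. For $W|t|\le1$ it gives
$$\Big|e^{\mathrm ivWt}-\sum_k\ell_k(v)e^{\mathrm ikWt}\Big|\le\frac{(J!)^2}{(2J+1)!}\le4^{-J}.$$

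Define $c_{jk}=\sum_lF_{jl}\ell_k(l\nu/W)$. Then, by (7),
$$|c_{jk}|\le|F_j(0)|+\frac{CJ\nu}{aW}\le a+2AT+CAJ\Gamma_0^2\le\frac2{\Gamma_0}.$$
On the event $\max(|x_1|,|t|)\le T/2$ we have $|Q-\tilde Q|\le C4^{-J}/a$. The complementary event has reference probability at most $4e^{-T^2/8}$, and both $Q$ and $\tilde Q$ lie in $[0,3]$. Both contributions are $o(1/n)$. ∎

The only non-elementary number in the coefficients is $\chi$. Numerical integration computes it to accuracy $n^{-C}$ for any fixed $C$, which preserves the conclusion.

### A.4. The reduction

Draw one uniform sign $S$. For each of $8n$ input pairs $(\xi,\zeta)$, perform the following steps with fresh randomness.

1. Draw $\xi_0\sim N(0,1)$. Put $\bar\xi=(\xi_0,\xi)$ and $\bar\zeta=\zeta+S\Gamma_m\xi_0\pmod{2\pi}$.
2. Draw $(j,k)$ uniformly from $\{1,2\}\times\{-J,\ldots,J\}$. Put
$$\rho=\frac{j\Gamma+kW}{j\Gamma_0},\qquad \Lambda_{jk}=\exp[-j^2\{1+\Gamma_0^2(1-\rho^2)\}/2].$$
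3. Set $(x_2,\ldots,x_{m+2})=\rho\bar\xi+(1-\rho^2)^{1/2}\xi'$, where $\xi'\sim N(0,I_{m+1})$. Draw the other coordinates of $x$ as independent standard normals, and draw a uniform sign $y$.
4. Accept $(y,x)$ with probability
$$\frac12\Big[1+\frac y4\sin\omega x_1+\frac{4J+2}{\Lambda_{jk}}\mathrm{Re}\{c_{jk}(x_1,y)e^{\mathrm ij\bar\zeta}\}\Big]. \tag{9}$$

We have $1-2JW/\Gamma_0\le\rho\le1$. Hence $\Gamma_0^2(1-\rho^2)\le4J/\Gamma_0\le1$ and $\Lambda_{jk}\ge e^{-4}$. By Lemma 3, (9) lies in $[1/4,3/4]$, so at least $n$ pairs are accepted with probability $1-o(1)$.

Apply the estimator to the first $n$ accepted pairs. Reject the null hypothesis if $S(P_{\hat\beta})_{12}>0$. If fewer than $n$ pairs are accepted, do not reject.

*Size.* Under the null hypothesis, $\bar\zeta$ is uniform and independent of $(\bar\xi,S)$. The accepted sample is thus independent of $S$, and the size is at most $1/2$.

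*Power.* Under the alternative, condition on $h_0$ and $S$. Let $h=2^{-1/2}(S,h_0)$, placed in coordinates $2,\ldots,m+2$. Then $\bar\zeta=\Gamma_0h^T\bar\xi+Z\pmod{2\pi}$.

Before step 4, the pair $(y,x)$ has the reference law and is independent of $(j,k)$. Given $(y,x,j,k)$, the variable $h^T\bar\xi$ is $N(\rho t,1-\rho^2)$. Therefore
$$E(e^{\mathrm ij\bar\zeta}\mid y,x,j,k)=\Lambda_{jk}e^{\mathrm i(j\Gamma+kW)t}.$$
Averaging (9) shows that the acceptance probability given $(y,x)$ is $\tilde Q/2$. Accepted pairs are thus independent with density $\tilde Q/E_0\tilde Q$. By Lemma 3, the law of $n$ of them is within $o(1)$ of $\mathbb P_h^{\otimes n}$ in total variation.

By Lemma 2, we then have $D(\hat\beta,\beta)\le\sigma/2$ with probability at least $2/3-o(1)$. On this event, symmetry of the projections gives
$$|(P_{\hat\beta}-P_\beta)_{12}|\le2^{-1/2}\sigma/2<2^{-1/2}\bar\sigma\sigma=S(P_\beta)_{12},$$
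so the test rejects. It runs in time polynomial in $m$, and its power exceeds its size by at least $1/6-o(1)$. This contradicts Conjecture 1. ∎

## Appendix B. Proof of Lemma 1

By (2),
$$M(b)-\mu\Sigma\beta=E[g(z)\{r_\beta(z)-r_b(b^Tx)\}].$$
We study this quantity along a path from $b$ to $\beta$.

*The path.* Choose $b'$ such that $b,b'$ are $\Sigma$-orthonormal and $\beta=b_{t_0}$ for some $t_0\ge0$, where $b_t=(b+tb')/(1+t^2)^{1/2}$. Since $\theta\le1$, we have $t_0\le2\theta$. Write $u=b^Tx$, $w=b'^Tx$ and $z_t=u+tw$.

Fix a Euclidean unit vector $v$. For bounded $f$ and $t\in\mathbb R$, define
$$F_f(t)=E\{f(z_t)Y_t\},\qquad Y_t=v^T\Big\{x-\frac{\Sigma(b+tb')z_t}{1+t^2}-r_b(u)\Big\}. \tag{10}$$
Conditioning the first two terms of $Y_t$ on $z_t$ gives a second expression,
$$F_f(t)=E\{f(z_t)\rho_t(u,w)\},\qquad \rho_t(u,w)=v^T\Big[r_{b_t}\Big\{\frac{u+tw}{(1+t^2)^{1/2}}\Big\}-r_b(u)\Big]. \tag{11}$$
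In particular $F_f(0)=0$. With $\tilde g(\cdot)=g\{\cdot/(1+t_0^2)^{1/2}\}$, we have $F_{\tilde g}(t_0)=v^T\{M(b)-\mu\Sigma\beta\}$. The function $\tilde g$ obeys the same Hölder bound as $g$.

*Size at each scale.* Let $p$ be the density of $(u,w)$ and let $K_t=\rho_tp$. By (3), $|\rho_t|\le2\delta\{2+\|(u,w)\|\}$, so $\|K_t\|_{L^1}\le C\delta$. For $\|\tau\|\le1$, Assumption 3 and the Cauchy–Schwarz inequality give
$$\|K_t(\cdot+\tau)-K_t\|_{L^1}\le2\delta\|\tau\|^\eta+\|\rho_t\{p^{1/2}(\cdot+\tau)+p^{1/2}\}\|_{L^2}\,\|p^{1/2}(\cdot+\tau)-p^{1/2}\|_{L^2}\le C\delta\|\tau\|^\eta .$$
For $\|\tau\|>1$, the final bound follows from $\|K_t\|_{L^1}\le C\delta$.

Let $\Phi(a)=E\{\tilde g(z_t+a)\rho_t(u,w)\}$. A change of variable shows that
$$\Phi(a)-2\Phi(0)+\Phi(-a)=\iint\{\tilde g(u+tw+a)-\tilde g(u+tw)\}\{K_t(u,w)-K_t(u+a,w)\}\,du\,dw .$$
This is at most $C\delta|a|^\kappa$ in absolute value. Put $g_j(\cdot)=E\tilde g(\cdot+2^{-j}Z)$ with $Z\sim N(0,1)$. Averaging over $a=2^{-j}Z$ yields
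$$\sup_t|F_{g_j}(t)-F_{\tilde g}(t)|\le C\delta2^{-j\kappa}. \tag{12}$$
Let $f_0=g_0$ and $f_j=g_j-g_{j-1}$ for $j\ge1$. By (11) and (12), $\|F_{f_j}\|_\infty\le C\delta2^{-j\kappa}$ for all $j\ge0$.

*Slope at each scale.* Differentiating the normal kernel gives $\|f_j^{(i)}\|_\infty\le2(i!)^{1/2}2^{ji}$.

The variable $Y_t$ depends on $t$ only through $1/(1+t^2)$, $t/(1+t^2)$ and $t^2/(1+t^2)$. Their $i$th derivatives are bounded by $i!$, because the first two are the imaginary and real parts of $1/(t-\mathrm i)$ and the third is one minus the first. Thus $\sup_t|\partial_t^iY_t|\le i!\,\bar Y$ for a variable with $\|\bar Y\|_2\le C$. Leibniz's rule in (10) and the moment bounds on $w$ now give
$$\|F_{f_j}^{(k)}\|_\infty\le C\sum_{i=0}^k\binom ki(i!)^{1/2}2^{ji}(Ew^{2i})^{1/2}(k-i)!\le(Ck2^j)^k .$$

Kolmogorov's (1949) inequality states that a bounded function $F$ on $\mathbb R$ with bounded $k$th derivative, $k\ge2$, satisfies
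$$\|F'\|_\infty\le(\pi/2)\|F\|_\infty^{1-1/k}\|F^{(k)}\|_\infty^{1/k}.$$
Take $k=\lceil\log(1/\delta)\rceil+j+1$, so that $(\delta2^{-j\kappa})^{-1/k}\le4e$. We obtain
$$\|F_{f_j}'\|_\infty\le C\delta\{\log(1/\delta)+j\}2^{j(1-\kappa)}.$$

*Combining the scales.* Since $F_{f_j}(0)=0$, this bound and (12) imply, for every integer $J\ge0$,
$$|F_{\tilde g}(t_0)|\le C\theta\delta\sum_{j=0}^J\{\log(1/\delta)+j\}2^{j(1-\kappa)}+C\delta2^{-J\kappa}. \tag{13}$$

If $\kappa>1$, letting $J\to\infty$ bounds the right side by $C\theta\delta\log(1/\delta)\le C\bar\delta\mu\theta$.

If $\kappa<1$, take $\epsilon_1\in(0,1)$, assume $\bar\delta\le\epsilon_1$, and let $J$ be the largest integer with $2^{J(1-\kappa)}\le\epsilon_1/\bar\delta$. As $\bar\delta\ge\delta$, we have $J\le C\log(1/\delta)$. The first term in (13) is then at most $C\epsilon_1\mu\theta$. The second is at most
$$C\delta(\bar\delta/\epsilon_1)^{\kappa/(1-\kappa)}\le C\epsilon_1^{-\kappa/(1-\kappa)}\mu\Delta .$$

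Choosing $\epsilon_1$ and $c$ small enough, and maximizing over $v$, proves the lemma. ∎

## Appendix C. Proof of Theorem 2

We first control the sampling error of $\hat M$.

**Lemma 4.** *Fix $b$ with $\|b\|_\Sigma=1$ and $\theta=\|b-\beta\|_\Sigma\le1$. Suppose that $\max(C\log d,n^{1/2})\le N\le n\le d$. With probability at least $1-Cn^{-2}$, we can write $\hat M(b)-M(b)=V_1+V_2$, where*
$$\|V_1\|_\infty\le C(\log d/N)^{1/2},\qquad\|V_2\|\le C\delta(\theta+N^{-1/2})^{\min(\kappa,1)}.$$

*Proof.* By Bernstein's inequality and $Eu_i^2=1$, the second term of $\hat M(b)$ is within $C(\log d/N)^{1/2}$ of $\Sigma b\,E(yu)$ in each coordinate, with the stated probability.

For the first term, write $x_i=\Sigma bu_i+r_i+\varepsilon_i$ with $r_i=r_b(u_i)$, and write $y_i=g(z_i)+\tilde y_i$. Let $\nabla$ denote the difference within a pair. Summing over pairs, the first term equals
$$\frac1N\sum\nabla y\,\nabla\varepsilon+\frac1N\sum\nabla\tilde y\,\nabla r+\frac{\Sigma b}N\sum\nabla y\,\nabla u+\frac1N\sum\nabla g(z)\,\nabla r=W_1+W_2+W_3+W_4 .$$

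We use the following fact. Suppose that $Z_1,\ldots,Z_{N/2}$ are independent given a $\sigma$-field $\mathcal G$. Suppose also that $\sum_lZ_l^2\le C\sum_{i\le N}A_i^2$, where the $A_i$ are independent with bounded sub-Gaussian norms. Conditional symmetrization, followed by the Khintchine and Bernstein inequalities, gives for $2\le k\le N$
$$\Big\|\sum_l\{Z_l-E(Z_l\mid\mathcal G)\}\Big\|_k\le2k^{1/2}\Big\|\Big(\sum_lZ_l^2\Big)^{1/2}\Big\|_k\le C(kN)^{1/2}.$$
By Markov's inequality with $k=\lceil4\log d\rceil$, the centred sum is at most $C(N\log d)^{1/2}$ in absolute value, with probability at least $1-d^{-4}$.

For each coordinate of $W_1$, apply this with $\mathcal G$ generated by $u_1,\ldots,u_N$, and with $A_i$ the corresponding coordinate of $\varepsilon_i$. As $E(\varepsilon_i\mid u_i)=0$,
$$E(W_1\mid\mathcal G)=\frac1N\sum_iE(y_i\varepsilon_i\mid u_i).$$
This is an average of independent vectors with sub-Gaussian coordinates and mean $E\{\mathrm{cov}(x,y\mid u)\}$. For $W_2$, let $\mathcal G$ be generated by $x_1,\ldots,x_N$, and let $A_i$ be a coordinate of $r_i$. Its conditional mean is zero. Hence $W_1+W_2$ is within $C(\log d/N)^{1/2}$ of $E\{\mathrm{cov}(x,y\mid u)\}$ in every coordinate.

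Let $B=C(\log n)^{1/2}\ge1$. With probability at least $1-n^{-2}$, we have $|u_i|\le B$ and $|z_i-u_i|\le B\theta$ for all $i$. Sorting gives $\sum|\nabla u|\le2B$, so $\|W_3\|_\infty\le CB/N$. We include all errors so far in $V_1$.

Finally, (3) and Assumption 2 give
$$\|\nabla r\|\le3B\delta|\nabla u|^\eta,\qquad |\nabla g(z)|\le L(|\nabla u|+2B\theta)^\alpha .$$
For $0<a\le2$ we have $N^{-1}\sum|\nabla u|^a\le CB^2N^{-\min(a,1)}$, using Jensen's inequality when $a\le1$. Therefore
$$\|W_4\|\le CB^4\delta\{N^{-\min(\kappa,1)}+\theta^\alpha N^{-\eta}\}.$$
Since $B^4\le CN^{\eta/2}$ and $\eta\le\min(\kappa,1)$, the vector $V_2=W_4$ satisfies the stated bound. ∎

*Proof of Theorem 2.* Let $b^*=\mu\beta$, $\mathcal E_t=\|b^{(t)}-b^*\|$ and $\zeta_t=(s\log d/N_t)^{1/2}$. The batch sizes sum to at most $n$ and satisfy
$$N_t\ge\frac n{4R}+\frac n{4(R+1-t)^2}.$$
The condition on $n$ thus makes every $\zeta_t/\mu$ smaller than any prescribed constant, and it implies the sample size conditions of Lemma 4. At each step we condition on the earlier batches.

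*Thresholding.* Let $a$ be the vector thresholded at step $t$. Let $I$ be the union of the retained indices and the support of $b^*$.

The vector $b^{(t)}-a_I$ has at most $s$ non-zero entries, none larger in absolute value than a retained entry. At least $s'-s$ retained entries lie outside the support of $b^*$, and their squares sum to at most $\|(a-b^*)_I\|^2$. Hence
$$\mathcal E_t\le[1+\{s/(s'-s)\}^{1/2}]\,\|(a-b^*)_I\|\le\{1+1/(2L^2)\}\|(a-b^*)_I\|.$$
The spectral norm of $I_d-\Sigma/L$ is at most $1-L^{-2}$, so
$$\mathcal E_t\le\Big(1-\frac1{2L^2}\Big)\mathcal E_{t-1}+\big\|\{\hat M_t-\Sigma b^*-(\hat\Sigma_t-\Sigma)b^{(t-1)}\}_I\big\|. \tag{14}$$
If $\mathcal E_{t-1}\le\mu L^{1/2}$, then $\|b^{(t-1)}\|\le2L^{1/2}$. Bernstein's inequality and $|I|\le Cs$ then bound the contribution of $\hat\Sigma_t-\Sigma$ by $C\zeta_t$, with probability at least $1-Cn^{-2}$.

*Initial steps.* For $t\le R_0$, equations (2) and (3) give $\|E(yx)-\Sigma b^*\|\le3\delta$. Thus
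$$\mathcal E_t\le\{1-1/(2L^2)\}\mathcal E_{t-1}+3\delta+C\zeta_t .$$
We may assume that $3\delta+C\zeta_t\le\mu/(8L^{5/2})$. The bound $\mathcal E_0\le\mu L^{1/2}$ then persists, and the choice of $R_0$ gives $\mathcal E_{R_0}\le\mu/(2L^{1/2})$.

*Corrected steps.* Suppose that $t>R_0$ and $\mathcal E_{t-1}\le\mu/(2L^{1/2})$. Then $b=b^{(t-1)}/\|b^{(t-1)}\|_\Sigma$ is well defined and satisfies
$$\theta=\|b-\beta\|_\Sigma\le2L^{1/2}\mathcal E_{t-1}/\mu\le1 .$$
Take $\epsilon_0=1/(16L^{5/2})$. The vector $V_2$ of Lemma 4 obeys
$$\|V_2\|\le\epsilon_0\mu(\theta+N_t^{-1/2})+C\mu\Delta .$$
This follows from $\delta/\mu\le2\bar\delta$, directly when $\kappa>1$ and by Young's inequality when $\kappa<1$. Substituting Lemmas 1 and 4 into (14) yields
$$\mathcal E_t\le\Big(1-\frac1{4L^2}\Big)\mathcal E_{t-1}+C\mu\Delta+C\zeta_t .$$
Since $\Delta$ and $\zeta_t/\mu$ are small, the bound $\mathcal E_t\le\mu/(2L^{1/2})$ is preserved. Iterating,
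$$\mathcal E_R\le\frac\mu n+C\mu\Delta+C\Big(\frac{s\log d}n\Big)^{1/2}\sum_{j\ge0}(j+1)\Big(1-\frac1{4L^2}\Big)^j .$$
The total failure probability is at most $CRn^{-2}\le1/n$. The theorem follows from $D(\hat\beta,\beta)\le2^{1/2}\mathcal E_R/\|b^*\|\le(2L)^{1/2}\mathcal E_R/\mu$. ∎

## Appendix D. Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* Part (i) is the Fano argument of Lin et al. (2021), with a binary response. Take $x\sim N(0,I_d)$ and $g(z)=\sin(10\lambda^{1/2}z)/4$. These laws belong to $\mathcal P_0$. The Kullback–Leibler divergence between samples with directions $\beta$ and $\beta'$ is at most $Cn\lambda\|\beta-\beta'\|^2$.

Let $\beta=(1-\rho^2)^{1/2}e_1+\rho v$, where $v$ ranges over a $1/2$-separated set of $(s-1)$-sparse unit vectors orthogonal to $e_1$. The Varshamov–Gilbert construction gives such a set with log-cardinality at least $cs\log(d/s)$. Fano's inequality with $\rho^2=c\min\{1,s\log(d/s)/(n\lambda)\}$ proves (i).

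For (ii), rescale $\beta$ to Euclidean length one. The link then has Hölder constant at most $2L$. Put $\rho=(\log n/n)^{\alpha/(2\alpha+1)}$, and consider the functions $\tilde g(b^Tx)$ defined as follows.

- The vector $b$ lies in an $n^{-1/\alpha}$-net of the $s$-sparse unit vectors.
- The function $\tilde g$ lies in a uniform $\rho$-net of the links restricted to $[-\log n,\log n]$, and vanishes outside that interval.

This finite class has log-cardinality at most $Cs\log d+C\rho^{-1/\alpha}\log n\le C(s\log d+n\rho^2)$. It contains a function within $C\rho$ of $g(z)$ in $L^2$. By Bernstein's inequality and a union bound, the least squares fit over the class satisfies
$$\|\hat g(\hat\beta^Tx)-g(z)\|_2^2\le C(s\log d/n+\rho^2)$$
with probability at least $1-1/n$, where the norm is taken over a new $x$.

Let $\varphi$ be the angle between $\hat\beta$ and $\beta$, and let $H_k$ be the normalized Hermite coefficients of $g$. The covariate density lies between $\phi/2$ and $3\phi/2$, so
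$$\|\hat g(\hat\beta^Tx)-g(z)\|_2^2\ge\frac12\sum_{k\ge1}H_k^2(1-\cos^{2k}\varphi)\ge\frac{\sin^2\varphi}3\,\mathrm{var}\{g(z)\}\ge\frac{\lambda\sin^2\varphi}3 .$$
Since $D(\hat\beta,\beta)^2=2\sin^2\varphi$, part (ii) follows. ∎

*Proof of Corollary 1.* Suppose that $a_3>0$. Theorem 2 shows that $a^*$ is at least the stated value when $\kappa\ne1$. When $\kappa=1$, decrease $\alpha$ slightly, which enlarges the class. For a small enough decrease, the new value $\kappa'$ satisfies $a_3/(1-\kappa')>a_0$, and Theorem 2 applies again.

Proposition 1(i) gives $a^*\le a_0$. If $\kappa<1$ and $a>a_3/(1-\kappa)$ is rational, then (4) holds with $\sigma=n^{-a}$ and small $\epsilon$. Theorem 1 then gives $a^*\le a$.

If $a_3<0$, condition (4) holds with $\sigma=1/2$ and small $\epsilon$, so $a^*=0$. ∎
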